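# A Short Proof of Functional A Posteriori Estimates for an Elliptic Optimal Control Problem with Distributed Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed control of the Poisson equation, with a gradient tracking cost and no control constraints. For this problem, Gaevskaya, Hoppe, and Repin obtained sharp two-sided bounds for the optimal cost and a guaranteed bound for the error of any conforming approximation. We prove these results from one Pythagorean identity and elementary estimates. The identity also yields existence and uniqueness, and it shows that the same majorant controls an additional state error. In the full primal-dual norm, we prove their upper estimate with a smaller constant. The converse estimate, as stated in their preprint, fails for arbitrary approximate states. We prove it with the state error included in the norm.

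**AMS subject classifications.** 65N15, 49J20, 65N30

## 1. Introduction

Guaranteed error bounds for elliptic problems go back to the hypercircle method of Prager and Synge [8] and the energy identity of Mikhlin [6]. Repin's functional estimates [9, 10] provide such bounds without requiring an equilibrated flux. Two-sided versions in primal-dual norms are given in [11]. For reaction-diffusion equations the estimates become equalities, which Anjam and Pauly [1, Remark 2.7 and Theorem 3.4] prove by cancelling two mixed terms. They point out that these equalities also follow from [7, (7.2.14)].

Gaevskaya, Hoppe, and Repin [2, 3] applied functional estimates to optimal control. The main result of [3] is a sharp, guaranteed error bound (Corollary 5.2 and Proposition 5.3), given by the gap between a sharp majorant and a sharp minorant of the cost (Corollaries 4.2, 4.4 and Proposition 4.5). All references to statements in [3] are to the preprint. The proof there quotes existence and optimality conditions from [4], and it quotes a majorant and a minorant for the state equation. It then transforms the cost functional, minimizes the minorant over all controls, and separately identifies the excess cost with a squared error norm.

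The subject is continued in [10, Chapter 9] and by Mali [5], who admits general convex control constraints. Mali avoids the transformation by centering the majorant at the desired state, which is the case $y=y^d$ below, and retains the other steps. He also proves sharpness for each fixed control and records that the unconstrained optimal state solves a reaction-diffusion equation [5, (4.7)]. Wolfmayr [12] treats $L_2$ tracking.

In this paper, we start from that reaction-diffusion equation. Our observation is that the transformed cost functional of [3] is the residual in the error equality of [1], evaluated at the flux of the state generated by the control. We prove the required case of this equality in three lines. It replaces the quoted control theory, the transformation, and the computation of the excess cost. The lower bound then follows by completing a square, with no minimization over controls and no minorant for the state equation.

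Sections 2–5 prove the main result of [3] with unchanged assumptions, functionals, and constants. We use only the Riesz representation theorem, integration by parts, and the Cauchy–Schwarz, Young, and Friedrichs inequalities. Section 6 treats the supplementary norm equivalence [3, Proposition 6.1], one half of which needs a correction.

## 2. Problem statement and the optimality system

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. Put $Y_0:=H_0^1(\Omega)$, $\mathcal U:=L_2(\Omega)$, and $H_{\rm div}:=H(\Omega,\operatorname{div})$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L_2$ inner product and norm. The Friedrichs constant $C_\Omega$ satisfies $\|w\|\le C_\Omega\|\nabla w\|$ on $Y_0$.

**Problem P.** For data $y^d\in Y_0$, $u^d,f\in\mathcal U$, and $a>0$, minimize

$$J(y,u):=\frac12\|\nabla(y-y^d)\|^2+\frac a2\|u-u^d\|^2$$

among the pairs $(y,u)\in Y_0\times\mathcal U$ with $-\Delta y=u+f$.

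For $g\in\mathcal U$, define $y_g\in Y_0$ by

$$(\nabla y_g,\nabla w)=(g,w)\qquad\forall w\in Y_0.\tag{2.1}$$

Then $\nabla y_g\in H_{\rm div}$ and $\operatorname{div}\nabla y_g=-g$. The admissible pairs are exactly the pairs $(y_{u+f},u)$. We set

$$\xi(\eta):=u^d+\frac1a(y^d-\eta),\qquad \langle\eta,w\rangle:=(\nabla\eta,\nabla w)+\frac1a(\eta,w),$$

and measure errors in the state and in the control by

$$E(\eta):=\frac12\langle\eta,\eta\rangle,\qquad |[v]|^2:=\frac12\|\nabla y_v\|^2+\frac a2\|v\|^2 .$$

By the Riesz theorem, there is a unique $\bar y\in Y_0$ with $\langle\bar y,w\rangle=(f+u^d+y^d/a,\,w)$ for all $w\in Y_0$. Subtracting this from $\langle\eta,w\rangle$ gives

$$\langle\eta-\bar y,w\rangle=(\nabla\eta,\nabla w)-(\xi(\eta)+f,w)\qquad\forall\eta,w\in Y_0.\tag{2.2}$$

Define $\bar u:=\xi(\bar y)$. Taking $\eta=\bar y$ in (2.2), we see that

$$\bar y=y_{\bar u+f},\qquad \bar u=\xi(\bar y).\tag{2.3}$$

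The optimality of this pair will follow in Corollary 3.2.

*Remark 2.1.* The norm $|[\cdot]|$ is the *combined norm* of [3]. Its definition there has the misprint $y_{v+f}$ for $y_v$. The proof of [3, Proposition 5.1] uses $y_{u+f}-\bar y=y_{u-\bar u}$, as we do.

## 3. Basic identity

For $\eta\in Y_0$, the transformed cost functional of [3] is

$$J_\eta(y,u):=\frac12\|\nabla(y-\eta)\|^2+\frac a2\|u-\xi(\eta)\|^2 .$$

**Proposition 3.1.** *For all $u\in\mathcal U$ and $\eta\in Y_0$,*

$$J_\eta(y_{u+f},u)=|[u-\bar u]|^2+E(\eta-\bar y).\tag{3.1}$$

*Proof.* Put $v=u-\bar u$ and $e=\eta-\bar y$. By (2.3), $y_{u+f}-\eta=y_v-e$ and $u-\xi(\eta)=v+e/a$. Expanding the two squares gives

$$J_\eta(y_{u+f},u)=|[v]|^2+E(e)-(\nabla y_v,\nabla e)+(v,e).$$

The last two terms cancel by (2.1). $\square$

Geometrically, the pairs $(y_{u+f},u)$ and the pairs $(\eta,\xi(\eta))$ form two affine subspaces that meet at $(\bar y,\bar u)$. They are orthogonal in the metric of the cost, and the target $(y^d,u^d)$ lies in the second one.

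**Corollary 3.2.** *The pair $(\bar y,\bar u)$ is the unique solution of Problem P, and*

$$J(\bar y,\bar u)=E(y^d-\bar y),\qquad J(y_{u+f},u)=J(\bar y,\bar u)+|[u-\bar u]|^2\quad\forall u\in\mathcal U.\tag{3.2}$$

*Proof.* Since $\xi(y^d)=u^d$, we have $J_{y^d}=J$. Take $\eta=y^d$ in (3.1). $\square$

## 4. Two-sided bounds for the cost functional

From now on, $y,w\in Y_0$, $u\in\mathcal U$, $\tau\in H_{\rm div}$, and $\beta>0$ are arbitrary. In particular, $(y,u)$ need not satisfy the state equation. We write $\gamma:=(1+\beta^{-1})C_\Omega^2$ and use Young's inequality in the form

$$(s+t)^2\le(1+\mu)s^2+(1+\mu^{-1})t^2,\qquad\mu>0.\tag{4.1}$$

The majorants and minorants below are those of [3].

### 4.1. Upper bound

Let

$$J_y^\oplus(u;\beta;\tau):=\frac{1+\beta}2\|\tau-\nabla y\|^2+\frac\gamma2\|\operatorname{div}\tau+u+f\|^2+\frac a2\|u-\xi(y)\|^2 .$$

The next statement is Repin's standard estimate [9]. We include its proof.

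**Proposition 4.1.** *We have*

$$\inf_{\beta,\tau}J_y^\oplus(u;\beta;\tau)=J_y(y_{u+f},u).\tag{4.2}$$

*Proof.* Put $d=y_{u+f}-y$. By (2.1) and integration by parts,

$$\|\nabla d\|^2=(\tau-\nabla y,\nabla d)+(\operatorname{div}\tau+u+f,d).$$

Hence $\|\nabla d\|\le\|\tau-\nabla y\|+C_\Omega\|\operatorname{div}\tau+u+f\|$. Squaring and using (4.1) with $\mu=\beta$ gives $J_y(y_{u+f},u)\le J_y^\oplus(u;\beta;\tau)$. For $\tau=\nabla y_{u+f}$, the two sides differ by $\frac\beta2\|\nabla d\|^2$, which tends to zero with $\beta$. $\square$

### 4.2. Lower bound

Let

$$J_y^\ominus(w):=(\nabla y,\nabla w)-(\xi(y)+f,w)-E(w).$$

**Proposition 4.2.** *We have*

$$J_y^\ominus(w)=E(y-\bar y)-E(y-w-\bar y).\tag{4.3}$$

*Proof.* Both sides equal $\langle y-\bar y,w\rangle-E(w)$, the left by (2.2) and the right by expansion. $\square$

### 4.3. Sharp bounds for the original functional

The majorant and the minorant of the cost are

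$$J^\oplus(y,u;\beta;\tau):=J_y^\oplus(u;\beta;\tau)+\mathbf C_y,\qquad J^\ominus(y;w):=J_y^\ominus(w)+\mathbf C_y,$$

where

$$\mathbf C_y:=\frac12\|\nabla(y-y^d)\|^2+\frac a2\|\xi(y)-u^d\|^2+(\nabla y,\nabla(y^d-y))-(\xi(y)+f,y^d-y).$$

**Proposition 4.3.** *We have*

$$J^\ominus(y;w)=J(\bar y,\bar u)-E(y-w-\bar y),\qquad \inf_{\beta,\tau}J^\oplus(y,u;\beta;\tau)=J(y_{u+f},u).\tag{4.4}$$

*Consequently,*

$$J^\ominus(y;w)\le J(\bar y,\bar u)\le J(y_{u+f},u)\le J^\oplus(y,u;\beta;\tau).$$

*All four quantities coincide for $y=\bar y$, $u=\bar u$, $\tau=\nabla\bar y$, $w=0$, and any $\beta>0$.*

*Proof.* The first two terms of $\mathbf C_y$ add up to $E(y-y^d)$. Hence, by (4.3) and (3.2),

$$\mathbf C_y=-J_y^\ominus(y-y^d)=J(\bar y,\bar u)-E(y-\bar y).$$

Adding this to (4.3) gives the first identity in (4.4). Adding it to (4.2) and using (3.1) and (3.2) gives the second. For the stated arguments, $J_y^\ominus$ vanishes because $w=0$, and $J_y^\oplus$ vanishes by (2.3). Thus $J^\ominus=J^\oplus$. $\square$

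## 5. A posteriori estimate for the control and the state

The error majorant of [3] is the computable quantity

$$\mathcal M(y,u;\beta;\tau,w):=J_y^\oplus(u;\beta;\tau)-J_y^\ominus(w).$$

**Theorem 5.1.** *For all $u\in\mathcal U$ and $y,w\in Y_0$,*

$$|[u-\bar u]|^2+E(y-w-\bar y)=\inf_{\beta>0,\ \tau\in H_{\rm div}}\mathcal M(y,u;\beta;\tau,w).\tag{5.1}$$

*In particular,*

$$|[u-\bar u]|^2\le\mathcal M(y,u;\beta;\tau,w)\qquad\forall\tau\in H_{\rm div},\ \beta>0.\tag{5.2}$$

*The minimum of $\mathcal M$ over all its arguments is zero. It is attained at $(\bar y,\bar u;\beta;\nabla\bar y,0)$ for every $\beta>0$.*

*Proof.* By (4.2) and (3.1), $\inf_{\beta,\tau}J_y^\oplus=|[u-\bar u]|^2+E(y-\bar y)$. Subtracting (4.3) gives (5.1). Since $\mathcal M=J^\oplus-J^\ominus$, the last assertion follows from Proposition 4.3. $\square$

Proposition 4.3 and Theorem 5.1 together contain Corollaries 4.2, 4.4, 5.2 and Propositions 4.5, 5.3 of [3]. This completes the proof of the main result.

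*Remark 5.1.* Identity (5.1) explains the free function $w$. It is a correction to the approximate state, and $\mathcal M$ bounds the errors of $u$ and $y-w$ simultaneously.

## 6. Estimates in the full norm

Fix $\lambda\in(0,a)$ and put $p:=\nabla\bar y$ and $\kappa:=\lambda a/(a-\lambda)$. We compare $\mathcal M_0:=\mathcal M(y,u;\beta;\tau,0)$ with the primal-dual error

$$N^2:=|[u-\bar u]|^2+\frac12\|\tau-p\|^2+\lambda\|\operatorname{div}(\tau-p)\|^2 .$$

The control is measured in the combined norm, as in the proof of [3, Proposition 6.1]. Using its $L_2$ norm would change only the constants, since $a\|v\|^2\le2|[v]|^2\le(a+C_\Omega^2)\|v\|^2$.

We split the divergence term as in [3]. Because (5.1) already controls the state error, we do not need the second application of the state majorant made there.

**Proposition 6.1.** *We have*

$$c_\ominus\mathcal M_0\le N^2+E(y-\bar y)\le c_\oplus\mathcal M_0,\tag{6.1}$$

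*where*

$$c_\oplus:=3+\frac2{1+\beta}\max\Big\{1,\frac{\beta\kappa}{C_\Omega^2}\Big\},\qquad \frac1{c_\ominus}:=\max\Big\{2+2\beta,\ 2+\frac{2\gamma}a,\ \frac\gamma\lambda\Big\}.$$

*Proof.* Put $v=u-\bar u$, $e=y-\bar y$, and $q=\tau-p$. By (2.3),

$$\mathcal M_0=\frac{1+\beta}2\|q-\nabla e\|^2+\frac\gamma2\|\operatorname{div}q+v\|^2+\frac a2\|v+e/a\|^2.\tag{6.2}$$

The triangle inequality and (4.1), with $\mu=1$ for $q$ and $\mu=\lambda/(a-\lambda)$ for $\operatorname{div}q$, give

$$\frac12\|q\|^2+\lambda\|\operatorname{div}q\|^2\le\Big(\|q-\nabla e\|^2+\kappa\|\operatorname{div}q+v\|^2\Big)+\Big(\|\nabla e\|^2+a\|v\|^2\Big).$$

By (6.2), the first bracket is at most $(c_\oplus-3)\mathcal M_0$. By (5.1), $|[v]|^2+E(e)\le\mathcal M_0$, so the second bracket is at most $2\mathcal M_0$. Adding $|[v]|^2+E(e)$ proves the upper estimate.

For the lower estimate, apply (4.1) with $\mu=1$ to each term of (6.2):

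$$\mathcal M_0\le(1+\beta)\big(\|q\|^2+\|\nabla e\|^2\big)+\gamma\|\operatorname{div}q\|^2+(\gamma+a)\|v\|^2+\frac1a\|e\|^2 .$$

Comparing coefficients shows that the right-hand side is at most $c_\ominus^{-1}(N^2+E(e))$. $\square$

**Corollary 6.2.** *For all $u\in\mathcal U$, $\tau\in H_{\rm div}$, and $\beta>0$,*

$$c_\ominus\inf_{y\in Y_0}\mathcal M_0\le N^2\le c_\oplus\inf_{y\in Y_0}\mathcal M_0 .$$

*Proof.* The quantity $N$ does not depend on $y$. In (6.1), take $y=\bar y$ for the lower estimate, and discard $E(y-\bar y)$ for the upper one. $\square$

*Remark 6.1.* Proposition 6.1 of [3] states $C_\ominus\mathcal M_0\le N^2\le C_\oplus\mathcal M_0$ with $C_\ominus>0$ and no restriction on $y$. Its upper estimate follows from (6.1), because

$$C_\oplus=3+\frac2{1+\beta}\max\Big\{6,\ 4\beta+\frac{\beta\kappa}{C_\Omega^2}\Big\}>c_\oplus .$$

Its lower estimate is false for every positive constant. Indeed, for $u=\bar u$, $\tau=p$, and $y\ne\bar y$, we have $N=0$, whereas $\mathcal M_0\ge E(y-\bar y)>0$. Proposition 6.1 above corrects it by including the state error, and Corollary 6.2 corrects it by minimizing over $y$. Both use $c_\ominus$ in place of the constant printed in [3].

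## 7. Comparison with computed values

The exact formula (4.4) for the minorant can be compared with the computations reported in [3, Section 7]. This illustration plays no part in the proofs.

**Example.** In that test, $\Omega=(0,1)^2$, $a=1$, $y^d=0$, and the stated optimal state is $\bar y=\sin(\pi x_1)\sin(\pi x_2)$. Thus $E=\frac12\|\cdot\|_{H^1}^2$. For an approximate state $y_h$, (3.2) and (4.4) give

$$J^\ominus(y_h;0)=\Big(\frac{\pi^2}4+\frac18\Big)(1-\theta^2),\qquad\theta:=\frac{\|y_h-\bar y\|_{H^1}}{\|\bar y\|_{H^1}}.\tag{7.1}$$

The first three columns of Table 1 are taken from [3]. The fourth is calculated from the second.

**Table 1.**

| Nodes | $\theta$, % | Reported $J^\ominus$ | Formula (7.1) |
|---:|---:|---:|---:|
| 25 | 36.99 | 2.2378 | 2.2377 |
| 81 | 19.01 | 2.4990 | 2.4987 |
| 289 | 9.62 | 2.5687 | 2.5684 |
| 1089 | 4.91 | 2.5865 | 2.5862 |
| 4225 | 2.64 | 2.5909 | 2.5906 |

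On every mesh, the two values agree to within $4\cdot10^{-4}$.
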